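\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\texttt{MSE}}
\newcommand{\CAN}{\texttt{CAN}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Differentially Private Secure Computation of Arbitrary Functions: Local Randomization and Secret Sharing Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private computation of an arbitrary function. Data owners send shares to $N$ nodes, each node computes locally, and a linear decoder combines the results. The view of any $t$ nodes must be $\epsilon$-differentially private. Tight privacy-accuracy trade-offs in this model have been established for products of independent inputs encoded with additive noise. We determine the many-node trade-off for general functions, with no restriction on the form of the encoders or of the node computations. Let $k=\lceil N/t\rceil$. In a \emph{canonical} scheme, each owner publishes a locally private message and secret-shares its input, and the nodes evaluate a function of degree less than $k$ whose coefficients depend on the messages. Our main theorem states that, on finite alphabets, every scheme is matched on all inputs simultaneously by a canonical one, up to an error that vanishes as the slack $kt-N$ grows. This gives the exact limiting mean squared error for worst-case inputs and for dependent inputs of full support. For independent inputs, canonical schemes are exactly optimal beyond an explicit polynomial threshold. The slack cannot be dropped: for every $t$, there is a function of three inputs for which $2t$ nodes beat all canonical schemes by any prescribed factor. The converse combines a regularity argument with the chromatic number of Kneser hypergraphs.
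\end{abstract}

\section{Introduction}

There are two classical ways to compute on data that the computing nodes must not learn. In secret sharing \cite{shamir,bgw}, an owner hides its input as the constant term of a random polynomial of degree $t$ and gives one evaluation to each of $N$ nodes. Any $t$ nodes learn nothing. A product of $d$ shares is an evaluation of a polynomial of degree $dt$, so a linear decoder can recover any function of degree $d<N/t$. No perfectly private scheme can multiply more inputs \cite{biw}. In local differential privacy, an owner publishes a randomized version of its input that satisfies $\epsilon$-differential privacy (DP) \cite{dmns}. The nodes can then evaluate anything, but only on noisy data.

Cadambe, Devulapalli, Jeong and Calmon \cite{cdjc} introduced a model that contains both approaches. The shares are real-valued, the view of any $t$ nodes must be $\epsilon$-DP, and accuracy is the mean squared error of a linear decoder. For the product of two independent inputs and $t<N\le 2t$, they found the optimal additive noise, which has a layered structure. Hu and Cadambe \cite{hc2} extended the result to $M$ factors when $(M-1)t<N\le Mt$. The long-term goal stated in \cite{cdjc} is the computation of more complex functions.

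Multiplication gives little guidance toward that goal. To multiply independent inputs, one needs only a good estimate of each factor, so the usefulness of a coalition's view is measured by one number per input. A general function depends on many features of each input. An owner may reveal different features to different coalitions, and may correlate the noise across nodes in any way. We show that this freedom can be very valuable when $N$ is at or just below a multiple of $t$. Away from those values its benefit vanishes, and the best scheme simply runs the two classical methods side by side.

\section{Summary of Main Results and Key Ideas}
\label{sec:summary}

There are $M$ owners with inputs $A=(A_1,\ldots,A_M)$. Owner $j$ sends a share $Z_{j,i}$ to node $i$, and the decoder estimates $f(A)$ by $F=\sum_{i=1}^N g_i(Z_{1,i},\ldots,Z_{M,i})$. The encoders and the functions $g_i$ are arbitrary. We set $k=\lceil N/t\rceil$ and call $kt-N$ the \emph{slack}. The regime $t<N\le 2t$ of \cite{cdjc} is the case $k=2$.

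\subsubsection*{The canonical scheme}
Owner $j$ sends one $\epsilon$-DP message $X_j$ to all the nodes, and also secret-shares $A_j$. The decoder can then obtain any estimator of the form
\begin{equation}
h(X,A)=\sum_{T\subseteq\{1,\ldots,M\},\ |T|<k} h_T(X,A_T),\qquad A_T=(A_j)_{j\in T}.
\label{eq:canonical}
\end{equation}
Each term may use all of the noisy messages and fewer than $k$ of the true inputs. The layered scheme of \cite{cdjc} converges to an estimator of this form. As explained in \cite{hc2}, its limiting output is $\hat A_1A_2+A_1\hat A_2-\hat A_1\hat A_2$, where $\hat A_j$ is a private estimate of $A_j$.

Let $\MSE_{N,t}$ be the optimal error over all schemes, and let $\CAN_k$ be the optimal error over the estimators \eqref{eq:canonical}. Our main result implies that, for every function on finite alphabets and every fixed $k$,
\begin{tcolorbox}
\begin{equation}
\lim_{kt-N\to\infty}\MSE_{N,t}=\CAN_k .
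\label{eq:main}
\end{equation}
\end{tcolorbox}
\noindent This holds for the worst-case error, and for the average error under any joint distribution of full support. The right-hand side is a finite-dimensional optimization problem. For example, the limiting worst-case error of any $f:\{0,1\}^M\to\mathbb{R}$ is the value of the convex program
\begin{equation}
\min_{h}\ \max_{a\in\{0,1\}^M}\ \sum_{x\in\{0,1\}^M}\frac{e^{\epsilon|\{j:\,x_j=a_j\}|}}{(1+e^\epsilon)^M}\,\big(h(x,a)-f(a)\big)^2 ,
\label{eq:program}
\end{equation}
in which each $h(x,\cdot)$ is a polynomial of degree less than $k$.

Two further results describe finite slack. For independent inputs, \eqref{eq:main} becomes an exact equality. For instance, with alphabets of size $q$ we have $\MSE_{N,t}=\CAN_2$ for all $t<N\le 2t-M\binom q2$. On the other hand, no fixed slack suffices for all functions. In \cite{cdjc}, the optimal error is the same for $N=t+1,\ldots,2t$. We give a function whose optimal error is constant over all but a bounded part of this range, and is smaller by an arbitrarily large factor at $N=2t$.

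\subsubsection*{High-level description of the converse}
Take $k=2$, and suppose first that there are two inputs. Cover the nodes by two coalitions $G_1,G_2$ of size $t$, and let $X_j$ be the shares of input $j$ held by $G_j$. Each $X_j$ is $\epsilon$-DP. Every node has one of its two shares in $X$, so its expected output given $(X,A)$ involves at most one true input. Hence $\E[F\mid X,A]$ has the form \eqref{eq:canonical}, and by Jensen's inequality it is at least as accurate as $F$.

For $M$ inputs, this argument needs $M$ coalitions any two of which cover the nodes. These exist only if $t\ge(1-1/M)N$. Publishing the views of both $G_1$ and $G_2$ is no remedy, since together they may determine the input.

We look instead for a cover by two coalitions that know the same things about the part of the data that affects $F$. A regularity argument isolates this part as a summary $Y_j$ of each owner's input and shares. The number of values of $Y_j$ is bounded independently of $N$. What a coalition knows about $Y_j$ is recorded in a conditional covariance matrix, and rounding these matrices colors the coalitions with a bounded number of colors. Two $t$-sets cover the nodes exactly when their complements are disjoint, that is, adjacent in a Kneser graph. By Lov\'asz's theorem \cite{lovasz}, this graph has chromatic number $2t-N+2$. If the slack is large, some cover is therefore monochromatic, and one of its members can play both roles for every input.

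\subsection{Related Work}

\noindent\textbf{Differentially Private Secure Multiplication:} The closest works are \cite{cdjc}, its extension to erasures and adversarial nodes \cite{hc1}, and its extension to many factors \cite{hc2}. They assume independent inputs, additive noise, and nodes that multiply their shares. We keep their privacy definition, independent encoders and linear decoder, and remove these three assumptions. Our optimum is thus taken over a larger class of schemes than theirs. The converse of \cite{cdjc} splits the nodes into two coalitions and uses a vector that annihilates the shares of one of them. Our test functions descend from that idea.

\noindent\textbf{Secret Sharing and Local Privacy:} With perfect privacy and exact recovery over a finite field, the model is known as additive homomorphic secret sharing \cite{bgilt}. Barkol, Ishai and Weinreb \cite{biw} proved that multiplying $d$ secrets requires $N>dt$, even for nonlinear schemes. Our main theorem extends this degree barrier to real-valued schemes with arbitrary leakage. Kairouz, Oh and Viswanath \cite{kov15} showed that randomized response is optimal for every function of private bits when all messages are broadcast. Formula \eqref{eq:program} is the counterpart for private channels to many nodes.

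\noindent\textbf{Combinatorial Tools:} The regularity step is an energy increment argument in the style of \cite{tao}. Lemma \ref{lem:color} is a case of the generalized Kneser theorem stated by Sarkaria \cite{sarkaria}. The reduction to prime $k$ given there is incomplete \cite{lz}, so we include a proof, which adapts the induction of \cite{afl}. Lemma \ref{lem:balance} uses the configuration space of necklace splitting \cite{alon} and the constraint method of \cite{bfz}.

\section{System Model and Statement of Main Results}

\subsection{System Model}
We write $[n]=\{1,\ldots,n\}$. Throughout, $1\le t<N$, $k=\lceil N/t\rceil$ and $\epsilon>0$. All alphabets are standard Borel spaces.

Owner $j\in[M]$ holds an input in an alphabet $\mathcal{A}_j$ that carries a symmetric neighbor relation. Two examples are real inputs, with neighbors at distance at most $1$ as in \cite{cdjc}, and finite alphabets in which all pairs are neighbors. The owner applies a randomized map to its input and obtains shares $Z_j=(Z_{j,1},\ldots,Z_{j,N})$. Different owners use independent randomness. For $G\subseteq[N]$ we write $Z_{j,G}=(Z_{j,i})_{i\in G}$. Node $i$ outputs a real number $g_i(Z_{1,i},\ldots,Z_{M,i})$, and the decoder outputs
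\begin{equation}
F=\sum_{i=1}^N g_i(Z_{1,i},\ldots,Z_{M,i}).
\label{eq:decoder}
\end{equation}
The coefficients of any affine decoder can be absorbed into the $g_i$. A \emph{coding scheme} consists of the encoders and the functions $g_i$. Node outputs are assumed to have finite second moments under the inputs, or input distributions, being considered. We write $\E_a$ and $\|\cdot\|_a$ for the expectation and the $L^2$ norm when the input is fixed to $a=(a_1,\ldots,a_M)$.

\begin{definition}[$t$-node $\epsilon$-DP]
A channel $Q$ is $\epsilon$-DP if $Q(\mathcal{B}\mid b)\le e^\epsilon Q(\mathcal{B}\mid b')$ for all events $\mathcal{B}$ and all neighbors $b,b'$. A coding scheme is $t$-node $\epsilon$-DP if the channel $a_j\mapsto Z_{j,G}$ is $\epsilon$-DP for every $j$ and every $G$ with $|G|\le t$.
\end{definition}

\begin{definition}[Optimal error]
Let $f$ be a real function of the inputs and let $\mathcal{P}$ be a family of joint input distributions. The error of an estimator $F$ is $\sup_{P\in\mathcal{P}}\E_{A\sim P}[(F-f(A))^2]$. Its infimum over all $t$-node $\epsilon$-DP schemes with $N$ nodes is denoted by $\MSE_{N,t}(f,\epsilon,\mathcal{P})$.
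\end{definition}

Taking $\mathcal{P}$ to contain all distributions gives the worst-case error. We omit the arguments $(f,\epsilon,\mathcal{P})$ when they are clear. As in \cite{cdjc}, privacy is required against the nodes. Some restriction on the decoder is needed for the problem to be meaningful, since otherwise the nodes could forward their shares.

\subsection{Canonical Estimators}

\begin{definition}
A function $h(x,a)$ has \emph{degree less than $k$} if $h(x,a)=\sum_{|T|<k}h_T(x,a_T)$. A \emph{canonical estimator} is $h(X,A)$, where $h$ has degree less than $k$, and $X_1,\ldots,X_M$ are obtained from $A_1,\ldots,A_M$ through independent $\epsilon$-DP channels with finite output alphabets. If $\mathcal{A}_j$ is infinite, we require the $h_T$ to depend on $a_j$ only through a finite measurable partition of $\mathcal{A}_j$. The infimum of the error over canonical estimators is denoted by $\CAN_k(f,\epsilon,\mathcal{P})$.
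\end{definition}

We use the following conditional form of the Efron--Stein decomposition \cite{es}. Its proof is in Appendix \ref{app:proj}.

\begin{lemma}
\label{lem:proj}
Let $(V_j,X_j)$, $j\in[M]$, be independent pairs of random variables. On $L^2(V,X)=\bigotimes_j L^2(V_j,X_j)$, let $W_j$ act as $I-\E[\,\cdot\mid X_j]$ on the $j$-th factor. Define
$$W_T=\prod_{j\in T}W_j,\qquad \Pi_T=W_T\prod_{j\notin T}(I-W_j),\qquad \Pi=\sum_{|T|<k}\Pi_T .$$
\begin{enumerate}[(i)]
\item $\Pi$ is the orthogonal projection onto the sums $\sum_{|T|<k}h_T(X,V_T)$ with square-integrable terms, and
$$\|u-\Pi u\|^2=\sum_{|T|\ge k}\langle u,\Pi_Tu\rangle\le\sum_{|S|=k}\langle u,W_Su\rangle .$$
\item If $P$ is a product distribution, $f\in L^2(P)$ and $V=A\sim P$, then $\CAN_k(f,\epsilon,\{P\})=\inf\|f-\Pi f\|^2$. The infimum is over all $\epsilon$-DP channels $A_j\mapsto X_j$, and it is unchanged if their outputs are required to be finite.
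\end{enumerate}
\end{lemma}

\subsection{Statement of Main Results}

We begin with achievability, which is a direct use of Shamir sharing.

\begin{theorem}
\label{thm:ach}
For all $N,t,f,\epsilon$ and $\mathcal{P}$, we have $\MSE_{N,t}\le\CAN_k$.
\end{theorem}

The next theorem is our main result. It involves neither a target function nor a privacy assumption.

\begin{theorem}
\label{thm:main}
For all integers $M\ge1$ and $k,q\ge2$, and every $\gamma>0$, there is an $s_0$ with the following property. Suppose that every input alphabet has at most $q$ elements and that $kt-N\ge s_0$. Then every coding scheme admits
\begin{enumerate}[(i)]
\item a single set $G$ of at most $t$ nodes,
\item finite-valued $X_1,\ldots,X_M$, obtained from $Z_{1,G},\ldots,Z_{M,G}$ respectively by independent randomized maps, and
\item a function $h$ of degree less than $k$,
\end{enumerate}
such that for every input $a$,
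\begin{equation}
\big\|h(X,a)-\E_a[F\mid X]\big\|_a\le\gamma\max_b\|F\|_b .
\label{eq:structure}
\end{equation}
\end{theorem}

If the scheme is $t$-node $\epsilon$-DP, then each $X_j$ is $\epsilon$-DP by post-processing, so $h(X,A)$ is canonical. Jensen's inequality and \eqref{eq:structure} give
\begin{equation}
\|h(X,a)-f(a)\|_a\le\|F-f(a)\|_a+\gamma\max_b\|F\|_b\qquad\text{for every $f$ and every $a$.}
\label{eq:domination}
\end{equation}
The same comparison holds for the expectation of any convex $1$-Lipschitz loss. The $X_j$ also inherit any other privacy guarantee that survives post-processing.

\begin{corollary}
\label{cor:limit}
Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item The alphabets are finite, and every input has positive probability under some member of $\mathcal{P}$.
\item The alphabets are compact intervals with neighbors at distance at most $1$, the function $f$ is continuous, and $\mathcal{P}$ contains all distributions.
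\end{enumerate}
Then $\MSE_{N,t}\to\CAN_k$ along every sequence of pairs $(N,t)$ with $\lceil N/t\rceil=k$ and $kt-N\to\infty$. In particular, if $\tau\in(0,1)$ and $1/\tau$ is not an integer, then
$$\lim_{N\to\infty}\MSE_{N,\lfloor\tau N\rfloor}=\CAN_{\lceil1/\tau\rceil}.$$
\end{corollary}

\begin{remark}
For finite alphabets, the channels in $\CAN_k$ can be taken to be extremal, as in \cite{kov16}. Each vector $Q(x\mid\cdot)$ lies in the polyhedral cone of nonnegative vectors that satisfy the DP inequalities. Splitting these vectors along the finitely many extreme rays shows that $X_j$ is a post-processing of an $\epsilon$-DP message $X_j'$ with one value per ray. Replacing $h(X,a)$ by its average given $X'$ preserves the degree and does not increase the error. For a bit, the rays are $(e^\epsilon,1)$ and $(1,e^\epsilon)$, so $X'_j$ is randomized response. This gives \eqref{eq:program}.
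\end{remark}

The value of $s_0$ in our proof is explicit, but it is triply exponential in $1/\gamma^2$. For independent inputs, we obtain exact equality with a polynomial threshold, and the alphabets may be infinite.

\begin{theorem}
\label{thm:exact}
Let $P=P_1\times\cdots\times P_M$ and $f\in U_1\otimes\cdots\otimes U_M$, where $U_j\subseteq L^2(P_j)$ contains the constants and has finite dimension $d_j$. Let $D=\sum_j\binom{d_j}{2}$. Suppose that
\begin{equation}
k\text{ is prime and }kt-N\ge(k-1)D,\qquad\text{or}\qquad t\ge N/k+3\sqrt{N(D+1)}.
\label{eq:condition}
\end{equation}
Then $\MSE_{N,t}(f,\epsilon,\{P\})=\CAN_k(f,\epsilon,\{P\})$.
\end{theorem}

For alphabets of size $q$, every function qualifies with $d_j\le q$. For real inputs with finite moments of order $2d$, every polynomial of degree at most $d$ in each variable qualifies with $d_j\le d+1$.

Our last result shows that the slack must be allowed to depend on the problem.

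\begin{theorem}
\label{thm:slack}
For every integer $s\ge0$ and every $\delta>0$, there are $\epsilon>0$ and a function of $s+3$ independent uniform inputs on a finite alphabet such that $\CAN_2>0$ and
$$\MSE_{2t-s,\,t}\le\delta\cdot\CAN_2\qquad\text{for every }t\ge s+1 .$$
\end{theorem}

In particular, the formula of Corollary \ref{cor:limit} fails at $\tau=1/2$. Theorems \ref{thm:ach}, \ref{thm:main}, \ref{thm:exact} and \ref{thm:slack} are proved in Sections \ref{sec:ach}, \ref{sec:converse}, \ref{sec:exact} and \ref{sec:slack}, respectively.

\section{Achievability: Proof of Theorem \ref{thm:ach}}
\label{sec:ach}

Fix a canonical estimator $h(X,A)$. Let $\hat a_j$ denote the cell of $a_j$ in the finite partition through which the $h_T$ depend on $a_j$. Note that $h$ is bounded. Secret sharing over the reals leaks a little, so we first free a small part of the privacy budget.

\subsection{Description of Coding Scheme}
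Fix $\lambda\in(0,1)$. Owner $j$ draws $X_j$. With probability $\lambda$ it replaces $X_j$ by a uniform symbol of the output alphabet $\mathcal{X}_j$. Call the result $X_j'$. For each cell $b$, the owner forms
$$p_{j,b}(z)=\mathbf{1}[\hat a_j=b]+\sum_{m=1}^tR_{j,b,m}z^m,$$
where the $R_{j,b,m}$ are independent Laplace variables of scale $\sigma$. Node $i$ receives $X'_j$ and all the values $p_{j,b}(i)$. It outputs $w_iH(i)$, where
$$H(z)=\sum_{|T|<k}\ \sum_{b_T}h_T(X',b_T)\prod_{j\in T}p_{j,b_j}(z),$$
and $w_1,\ldots,w_N$ are the Lagrange coefficients for interpolating at $0$ from the points $1,\ldots,N$.

\subsection{Privacy Analysis}
\label{sec:privacy}
Let $c_j=\lambda/|\mathcal{X}_j|$. For neighboring inputs, the likelihood ratio of any value of $X_j'$ is at most
$$\max_{0\le v\le1}\frac{e^\epsilon v+c_j}{v+c_j}=\frac{e^\epsilon+c_j}{1+c_j}<e^\epsilon .$$
So all the $X_j'$ are $\epsilon'$-DP for some $\epsilon'<\epsilon$.

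Let $|G|=t$. The matrix $\mathbf{V}_G=(i^m)_{i\in G,\,m\in[t]}$ is invertible. The evaluations of $p_{j,b}$ on $G$ are therefore equivalent to the vector $(R_{j,b,m})_m+\mathbf{1}[\hat a_j=b]\,\mathbf{V}_G^{-1}\vec 1$. Any change of $a_j$ shifts at most two of these vectors. Hence the evaluations satisfy DP with parameter $2\|\mathbf{V}_G^{-1}\vec1\|_1/\sigma$, for all pairs of inputs. For large $\sigma$, this is at most $\epsilon-\epsilon'$ for every $G$. By composition, the scheme is $t$-node $\epsilon$-DP.

\subsection{Accuracy Analysis}
The degree of $H$ is at most $(k-1)t\le N-1$, so $F=H(0)=h(X',a)$. Since $X'=X$ with probability at least $1-M\lambda$, we have $\|F-h(X,a)\|_a\le2\sqrt{M\lambda}\,\|h\|_\infty$ for every $a$. Letting $\lambda\to0$ proves the theorem.

\section{Converse: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:limit}}
\label{sec:converse}

The slack enters only through the following lemma, which is proved in Appendix \ref{app:cover}.

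\begin{lemma}
\label{lem:color}
Let $k\ge2$, $L\ge1$ and $N,t\ge0$ be any integers with $kt-N\ge(k-1)(L-1)$. If the subsets of $[N]$ are colored with $L$ colors, then there are sets $G_1,\ldots,G_k$ of the same color, not necessarily distinct, that have size at most $t$ and cover $[N]$.
\end{lemma}

If $M<k$, every function has degree less than $k$, and we can take $X$ constant and $h(X,a)=\E_a[F]$. So assume $M\ge k$. By scaling, assume $\max_b\|F\|_b=1$; the case $F=0$ is trivial.

For the analysis, let the inputs be independent and uniform. The pairs $(A_j,Z_j)$ are then independent across owners. Expectations and norms without a subscript refer to this distribution, so $\|F\|\le1$. Set
$$\beta=\frac{\gamma}{2^{k+1}\binom Mk^{1/2}q^{M/2}},\qquad n_0=\lceil2/\beta^2\rceil,\qquad r_0=1,\qquad r_{n+1}=qr_n^2,$$
$$\bar r=r_{n_0},\qquad L=\lceil2\bar r/\beta^2\rceil^{M\bar r^2},\qquad s_0=(k-1)(L-1).$$

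\subsection{A Bounded Summary of the Shares}
A \emph{summary of size $r$} is a tuple $Y=(Y_1,\ldots,Y_M)$ in which $Y_j$ takes at most $r$ values and is generated from $(A_j,Z_j)$ by a randomized map, independently across $j$. Its \emph{energy} is $\|\E[F\mid Y]\|^2$. Let $e(r)$ be the supremum of the energy over summaries of size $r$.

The function $e$ is nondecreasing with values in $[0,1]$. So there is an $n<n_0$ with $e(r_{n+1})-e(r_n)\le\beta^2/2$. Put $r=r_n$, and fix a summary $Y$ of size $r$ with energy at least $e(r)-\beta^2/2$. Write
$$F_0=\E[F\mid Y]=\phi(Y).$$
Let $Y'$ be any summary of size $qr^2$ that determines $Y$. Its energy exceeds that of $Y$ by at most $\beta^2$. By the Pythagorean theorem,
\begin{equation}
\big\|\E[F\mid Y']-F_0\big\|\le\beta .
\label{eq:regular}
\end{equation}

\subsection{What a Coalition Knows About the Summary}
Let $U_j$ be the $L^2$ space of the distribution of $Y_j$. Then $\dim U_j\le r$, $\phi\in\bigotimes_jU_j$ and $\|\phi\|\le1$.

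For $G\subseteq[N]$, let $Y_j^G$ be a sample from the conditional distribution of $Y_j$ given $Z_{j,G}$, drawn from $Z_{j,G}$ with fresh randomness. Given $Z_{j,G}$, the variables $Y_j$ and $Y_j^G$ are independent and identically distributed. Define an operator $B_j(G)$ on $U_j$ by
$$\langle u,B_j(G)v\rangle=\E\big[\operatorname{Cov}\big(u(Y_j),v(Y_j)\mid Z_{j,G}\big)\big].$$
It is symmetric, it satisfies $0\preceq B_j(G)\preceq I$, and
\begin{equation}
\langle u,B_j(G)v\rangle=\E\big[u(Y_j)\big(v(Y_j)-v(Y_j^G)\big)\big]
=\tfrac12\,\E\big[\big(u(Y_j)-u(Y_j^G)\big)\big(v(Y_j)-v(Y_j^G)\big)\big].
\label{eq:resample}
\end{equation}
We let $B_j(G)$ act on $\bigotimes_jU_j$ through the $j$-th factor. The next lemma is the only place where the form \eqref{eq:decoder} of the decoder is used.

\begin{lemma}
\label{lem:annihilate}
If $G_1,\ldots,G_k$ cover $[N]$ and $j_1,\ldots,j_k$ are distinct owners, then
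$$\theta:=\big\langle\phi,\,B_{j_1}(G_1)\cdots B_{j_k}(G_k)\,\phi\big\rangle\le2^k\beta^2 .$$
\end{lemma}

\begin{proof}
For $J\subseteq[k]$, let $Y^{(J)}$ be $Y$ with $Y_{j_l}$ replaced by $Y_{j_l}^{G_l}$ for each $l\in J$. For $\psi\in\bigotimes_jU_j$, define
$$\Delta\psi=\sum_{J\subseteq[k]}(-1)^{|J|}\psi(Y^{(J)}).$$
If $\psi=u_1\otimes\cdots\otimes u_M$, then
\begin{equation}
\Delta\psi=\prod_{l=1}^k\big(u_{j_l}(Y_{j_l})-u_{j_l}(Y_{j_l}^{G_l})\big)\prod_{j\notin\{j_1,\ldots,j_k\}}u_j(Y_j).
\label{eq:productform}
\end{equation}
Expand $\phi$ into such products. Independence across owners and \eqref{eq:resample} give
$$\langle F_0,\Delta\phi\rangle=\theta,\qquad\|\Delta\phi\|^2=2^k\theta .$$

We claim that $\langle F,\Delta\phi\rangle=0$. Take a node $i$, and choose $l$ with $i\in G_l$. Condition on $Z_{j_l,G_l}$ and on all variables of the owners other than $j_l$. This fixes the output of node $i$, and it fixes every factor of \eqref{eq:productform} except the $l$-th difference. That difference has conditional mean zero. So the output of node $i$ is orthogonal to \eqref{eq:productform}, and the claim follows by linearity.

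Finally, $\Delta\phi$ is a function of the summary $Y'$ obtained by appending $Y_{j_l}^{G_l}$ to $Y_{j_l}$ for each $l$. This summary has size $r^2$. By \eqref{eq:regular},
$$\theta=\langle F_0-F,\Delta\phi\rangle=\big\langle F_0-\E[F\mid Y'],\Delta\phi\big\rangle\le\beta\sqrt{2^k\theta},$$
which gives $\theta\le2^k\beta^2$.
\end{proof}

\subsection{Reduction to One Coalition}
Fix an orthonormal basis of each $U_j$. The entries of $B_j(G)$ in this basis lie in $[-1,1]$. Divide $[-1,1]$ into $\lceil2\bar r/\beta^2\rceil$ intervals of equal length. Color $G$ by the list of intervals that contain the entries of $B_1(G),\ldots,B_M(G)$. This uses at most $L$ colors. If $G$ and $G'$ have the same color, their entries differ by at most $\beta^2/\bar r$, so $B_j(G)-B_j(G')$ has operator norm at most $\beta^2$ for every $j$.

By Lemma \ref{lem:color}, there is a monochromatic cover $G_1,\ldots,G_k$ by sets of size at most $t$. Let $G=G_1$. In Lemma \ref{lem:annihilate}, replace the sets $G_l$ by $G$ one at a time. All the operators are contractions and $\|\phi\|\le1$, so each replacement changes $\theta$ by at most $\beta^2$. Hence
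\begin{equation}
\Big\langle\phi,\prod_{j\in S}B_j(G)\,\phi\Big\rangle\le(2^k+k)\beta^2\le2^{k+1}\beta^2\qquad\text{for all }S\subseteq[M],\ |S|=k.
\label{eq:onecoalition}
\end{equation}

\subsection{Extracting the Canonical Estimator}
Let $X_j=Y_j^G$. It is finite-valued and is obtained from $Z_{j,G}$ by a fixed randomized map, as the theorem requires. Apply Lemma \ref{lem:proj} with $V_j=(A_j,Y_j)$.

Let $\widetilde B_j$ be the compression of $W_j$ to $U_j$, meaning that $\langle u,\widetilde B_jv\rangle=\langle u(Y_j),W_jv(Y_j)\rangle$. The conditional mean of $u(Y_j)$ given $X_j$ is at least as good a predictor as $u(X_j)$. Therefore, by \eqref{eq:resample},
$$\langle u,\widetilde B_ju\rangle=\E\big[\big(u(Y_j)-\E[u(Y_j)\mid X_j]\big)^2\big]\le\E\big[\big(u(Y_j)-u(X_j)\big)^2\big]=2\langle u,B_j(G)u\rangle .$$
Thus $0\preceq\widetilde B_j\preceq2B_j(G)$. Tensor products preserve the order of positive semidefinite operators. So \eqref{eq:onecoalition} gives $\langle F_0,W_SF_0\rangle\le2^{2k+1}\beta^2$ for $|S|=k$, and Lemma \ref{lem:proj} gives
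\begin{equation}
\|F_0-\Pi F_0\|^2\le\binom Mk2^{2k+1}\beta^2 .
\label{eq:lowdegree}
\end{equation}

Define $h(X,A)=\E[\Pi F_0\mid X,A]$. The function $\Pi F_0$ is a sum of functions of $(X,A_T,Y_T)$ with $|T|<k$. By independence across owners, the conditional distribution of $Y_T$ given $(X,A)$ depends only on $(X_T,A_T)$. Hence $h$ has degree less than $k$.

The summary $Y'_j=(Y_j,X_j,A_j)$ has size $qr^2$ and determines both $Y$ and $(X,A)$. Conditional expectation is a contraction, so \eqref{eq:regular} and \eqref{eq:lowdegree} yield
$$\big\|h(X,A)-\E[F\mid X,A]\big\|\le\|\Pi F_0-F_0\|+\big\|F_0-\E[F\mid Y']\big\|\le2^{k+1}\binom Mk^{1/2}\beta=\gamma q^{-M/2}.$$
Every input $a$ has probability at least $q^{-M}$. Conditioning on $A=a$ therefore gives \eqref{eq:structure}. This proves Theorem \ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:limit}}
By Theorem \ref{thm:ach}, only the lower bound is needed.

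In case (a), let $p_0=\min_a\sup_{P\in\mathcal{P}}P(a)>0$. The zero estimator has error at most $\|f\|_\infty^2$, so it suffices to consider schemes whose error is at most this value. Such a scheme satisfies $\|F\|_b\le K:=(1+p_0^{-1/2})\|f\|_\infty$ for every input $b$. Take the $L^2(P)$ norm of \eqref{eq:domination} over $a$, and then the supremum over $P\in\mathcal{P}$. This gives
$$\sqrt{\CAN_k}\le\sqrt{\MSE_{N,t}}+\gamma K\qquad\text{whenever }kt-N\ge s_0 .$$
Since $\gamma$ is arbitrary and $K$ does not depend on $N$ or $t$, case (a) follows.

In case (b), fix an integer $n\geq 1$. Round each input down to the grid of spacing $1/n$ that starts at the left end of its interval. Rounding maps neighbors to neighbors, and it changes $f$ by at most some $\omega_n$, where $\omega_n\to0$. A scheme for the intervals restricts to a scheme for the grid, with no larger error. Conversely, a canonical estimator for the grid extends to the intervals by rounding, and its root mean squared error grows by at most $\omega_n$. Case (a), applied to the grid, gives $\sqrt{\CAN_k}\le\liminf\sqrt{\MSE_{N,t}}+\omega_n$. Now let $n\to\infty$.

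\section{Exact Optimality for Independent Inputs: Proof of Theorem \ref{thm:exact}}
\label{sec:exact}

For independent inputs no summary is needed, because it suffices to track what a coalition knows about the inputs themselves. We can also avoid rounding by using random coalitions. The following lemma is proved in Appendix \ref{app:cover}.

\begin{lemma}
\label{lem:balance}
Let $k\ge2$ and $N,t,D\ge0$ be any integers that satisfy \eqref{eq:condition}, and let $\Phi$ map the subsets of $[N]$ to $\mathbb{R}^D$. There are sets $G_1,\ldots,G_k$ that cover $[N]$, and random sets $\Gamma_1,\ldots,\Gamma_k$, such that $G_l\subseteq\Gamma_l$ and $|\Gamma_l|\le t$ with probability one, and
$$\E[\Phi(\Gamma_1)]=\cdots=\E[\Phi(\Gamma_k)].$$
\end{lemma}

Fix a $t$-node $\epsilon$-DP scheme and let $A\sim P$. By Theorem \ref{thm:ach}, it suffices to show that $\|f-F\|^2\ge\CAN_k$.

\subsection{Choice of the Local Channels}
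Let $\mathcal{H}_j=L^2(A_j,Z_j)$, and let $C_{j,G}$ be the conditional expectation given $Z_{j,G}$, acting on $\mathcal{H}_j$. In this section, $B_j(G)$ is the compression of $I-C_{j,G}$ to the space $U_j$ of the theorem. It is symmetric and annihilates the constants, so it is described by $\binom{d_j}2$ real numbers. Also, $B_j(G)\succeq B_j(G')$ when $G\subseteq G'$.

Apply Lemma \ref{lem:balance} to $\Phi(G)=(B_1(G),\ldots,B_M(G))$. Then $\overline B_j=\E[B_j(\Gamma_l)]$ does not depend on $l$, and
\begin{equation}
B_j(G_l)\succeq\overline B_j\qquad\text{for all }j\in[M],\ l\in[k].
\label{eq:dominate}
\end{equation}
Let $\Gamma^{(1)},\ldots,\Gamma^{(M)}$ be copies of $\Gamma_1$, independent of each other and of everything else. Set $X_j=(\Gamma^{(j)},Z_{j,\Gamma^{(j)}})$. This channel is a mixture of $\epsilon$-DP channels, so it is $\epsilon$-DP. The compression of the corresponding operator $W_j$ to $U_j$ is $\overline B_j$. For $0\le m\le M$ and $0\le l\le k$, define
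$$\Psi_{m,l}=\sum_{T\subseteq[m],\ |T|\ge l}\ \bigotimes_{j=1}^m\begin{cases}\overline B_j&j\in T,\\ I-\overline B_j&j\notin T.\end{cases}$$
Lemma \ref{lem:proj} gives
\begin{equation}
\CAN_k\le\|f-\Pi f\|^2=\langle f,\Psi_{M,k}f\rangle .
\label{eq:canbound}
\end{equation}

\subsection{Lower Bound on the Error}
Define operators $\Lambda_{m,l}$ on $\mathcal{H}_1\otimes\cdots\otimes\mathcal{H}_m$ by $\Lambda_{m,0}=I$, by $\Lambda_{0,l}=0$ for $l\ge1$, and otherwise by
\begin{equation}
\Lambda_{m,l}=\Lambda_{m-1,l}\otimes C_{m,G_l}+\Lambda_{m-1,l-1}\otimes(I-C_{m,G_l}).
\label{eq:recursion}
\end{equation}
By induction, the two terms are orthogonal projections with orthogonal ranges. So $\Lambda_{m,l}$ is an orthogonal projection.

We claim that $\Lambda_{m,l}$ annihilates every square-integrable function of $(Z_{1,i},\ldots,Z_{m,i})$ when $i\in G_1\cup\cdots\cup G_l$. This is immediate if $m=0$ or $l=0$. Otherwise, it suffices to consider products $u\otimes v$, where $u$ is a function of the first $m-1$ shares of node $i$ and $v$ is a function of $Z_{m,i}$. The first term of \eqref{eq:recursion} vanishes on $u\otimes v$ by induction. The second vanishes by induction if $i\in G_1\cup\cdots\cup G_{l-1}$, and it vanishes if $i\in G_l$ because then $C_{m,G_l}v=v$. This proves the claim.

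It follows that $\Lambda_{M,k}F=0$, and hence
\begin{equation}
\|f-F\|^2\ge\|\Lambda_{M,k}f\|^2=\langle f,\Lambda_{M,k}f\rangle .
\label{eq:lower}
\end{equation}

Let $\widetilde\Lambda_{m,l}$ be the compression of $\Lambda_{m,l}$ to $U_1\otimes\cdots\otimes U_m$. We show by induction that $\widetilde\Lambda_{m,l}\succeq\Psi_{m,l}$. Equality holds if $m=0$ or $l=0$. Otherwise,
\begin{align*}
\widetilde\Lambda_{m,l}&\stackrel{(a)}{\succeq}\Psi_{m-1,l}\otimes\big(I-B_m(G_l)\big)+\Psi_{m-1,l-1}\otimes B_m(G_l)\\
&=\Psi_{m-1,l}\otimes I+(\Psi_{m-1,l-1}-\Psi_{m-1,l})\otimes B_m(G_l)\\
&\stackrel{(b)}{\succeq}\Psi_{m-1,l}\otimes I+(\Psi_{m-1,l-1}-\Psi_{m-1,l})\otimes\overline B_m=\Psi_{m,l}.
\end{align*}
Step (a) uses the induction hypothesis and $0\preceq B_m(G_l)\preceq I$. Step (b) uses \eqref{eq:dominate} and $\Psi_{m-1,l-1}\succeq\Psi_{m-1,l}$. Combining this with \eqref{eq:canbound} and \eqref{eq:lower} gives $\|f-F\|^2\ge\CAN_k$, as required.

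\section{The Need for Slack: Proof of Theorem \ref{thm:slack}}
\label{sec:slack}

Let $n=s+2$ and $M=n+1$, and let $q$ be large. Each input is a record $a_j=(a_{j,1},\ldots,a_{j,n})\in[q]^n$ with $n$ attributes, and all pairs of records are neighbors. Set $e^\epsilon=q^{n-1/2}$. The target is a centered count of matching attributes:
$$f(a)=\sum_{j<j'}f_{jj'}(a),\qquad f_{jj'}(a)=\sum_{l=1}^n\big(q\,\mathbf{1}[a_{j,l}=a_{j',l}]-1\big).$$
This budget suffices to reveal any $n-1$ attributes almost exactly, but not all $n$. A canonical scheme must withhold the same information from every coalition. Our scheme withholds different attributes from different coalitions.

For each attribute, take an orthonormal basis of its mean-zero functions. Together these form an orthonormal system $e_1,\ldots,e_r$ with $r=n(q-1)$. We have $f_{jj'}(a)=\sum_me_m(a_j)e_m(a_{j'})$ and $\|f\|^2=\binom M2r$.

\subsection{Lower Bound for Canonical Estimators}
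Fix finite-output $\epsilon$-DP channels, and use Lemma \ref{lem:proj} with $V=A$ and $k=2$. Let $B_j$ be the $r\times r$ matrix with entries $\langle e_m(A_j),W_je_{m'}(A_j)\rangle$, so that $0\preceq B_j\preceq I$. We have $\Pi_Tf_{jj'}=0$ unless $T\subseteq\{j,j'\}$. Therefore
$$\|f-\Pi f\|^2=\sum_{j<j'}\langle f_{jj'},W_jW_{j'}f_{jj'}\rangle=\sum_{j<j'}\tr(B_jB_{j'}).$$

Let $\pi$ be the posterior distribution of $A_j$ given $X_j$. Let $\pi_l$ be its $l$-th marginal, and let $b_l$ be a most likely value under $\pi_l$. Differential privacy gives $\pi(b_1,\ldots,b_n)\le e^\epsilon q^{-n}=q^{-1/2}$. The posterior variances of the basis functions of attribute $l$ sum to $q(1-\|\pi_l\|_2^2)$. Using $\|\pi_l\|_2^2\le\pi_l(b_l)$ and then the union bound,
$$\tr B_j\ge q\,\E\Big[\sum_{l=1}^n\big(1-\pi_l(b_l)\big)\Big]\ge q\,\E\big[1-\pi(b_1,\ldots,b_n)\big]\ge q-\sqrt q .$$
Let $\Sigma=\sum_j\tr B_j\ge(n+1)(q-\sqrt q)$. By the Cauchy--Schwarz inequality and $\tr B_j^2\le\tr B_j$,
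$$2\sum_{j<j'}\tr(B_jB_{j'})=\tr\Big[\Big(\sum_jB_j\Big)^2\Big]-\sum_j\tr B_j^2\ge\Sigma\Big(\frac\Sigma r-1\Big)\ge(1-o(1))\frac{n+1}{n}\,q$$
as $q\to\infty$, uniformly over the channels. Hence $\CAN_2\ge q/2$ for large $q$.

\subsection{A Better Scheme}
Let $\epsilon_0=(\epsilon-1)/(n-1)$ and $\kappa=(e^{\epsilon_0}-1)/(e^{\epsilon_0}+q-1)$. Independently for each $j$ and $l$, let $X_{j,l}=A_{j,l}$ with probability $\kappa$, and let $X_{j,l}$ be uniform on $[q]$ otherwise. Each $X_{j,l}$ is $\epsilon_0$-DP. As $q\to\infty$ we have $e^{\epsilon_0}/q\to\infty$, and so $\kappa\to1$.

For $l\le n-1=s+1$, node $l$ receives $X_{1,l},\ldots,X_{M,l}$ and outputs the terms of $f(X)$ that involve attribute $l$. There remain $2(t-s-1)+1$ nodes. The owners share the indicators $\mathbf{1}[X_{j,n}=b]$ among these nodes as in Section \ref{sec:ach}, but with polynomials of degree $t-s-1$. The terms of $f(X)$ that involve attribute $n$ are quadratic in these indicators, so the remaining nodes suffice to interpolate them. Thus $F=f(X)$.

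As in Section \ref{sec:privacy}, choose the Laplace scale so that the view of any $t-s-1$ of the remaining nodes is $1$-DP. Consider a coalition of $t$ nodes.
\begin{itemize}
\item If it misses one of the first $s+1$ nodes, its view of owner $j$ is a randomized function of at most $n-1$ of the $X_{j,l}$. This view is $(\epsilon-1)$-DP.
\item Otherwise, it sees $n-1$ of the $X_{j,l}$ and contains at most $t-s-1$ of the remaining nodes. This view is $\epsilon$-DP by composition.
\end{itemize}
So the scheme is $t$-node $\epsilon$-DP.

Finally, $X$ is uniform and $\E[f(X)\mid A]=\kappa^2f(A)$. Hence
$$\|F-f\|^2=2(1-\kappa^2)\binom M2r=o(q),$$
and this error does not depend on $t$. Taking $q$ large proves the theorem.

\section{Conclusion}

With enough slack, a linear decoder and one round of differentially private shares can achieve only what local randomization and secret sharing achieve together. As a function of the collusion fraction $\tau$, the limiting error is a step function that can change only where $1/\tau$ is an integer. At $\tau=1/2$, schemes that reveal different information to different coalitions can do much better than the canonical ones.

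Three questions remain open. The first is to determine the limiting error at the boundary $N=kt$. The second is whether polynomial slack suffices in Theorem \ref{thm:main}, as it does for independent inputs. The third concerns decoders that add in a finite group. Our proofs average the decoder's output, and they do not apply to that setting.

\appendices

\section{Proof of Lemma \ref{lem:proj}}
\label{app:proj}

The $W_j$ are commuting orthogonal projections. So the $\Pi_T$ are mutually orthogonal projections that sum to $I$, and $W_S=\sum_{T\supseteq S}\Pi_T$. This gives the displayed formula in (i). The operator $I-W_j$ integrates out $V_j$ given $X_j$, so $\Pi_Tu$ is a function of $(X,V_T)$. Conversely, a function of $(X,V_T)$ is annihilated by $W_j$ for $j\notin T$, and hence by $\Pi_{T'}$ unless $T'\subseteq T$. This identifies the range of $\Pi$.

For (ii), a canonical estimator lies in the range of $\Pi$ for its own channels, so its error is at least $\|f-\Pi f\|^2$. Conversely, take any $\epsilon$-DP channels. Each term $h_T(X,A_T)$ of $\Pi f$ can be approximated in $L^2$ by a finite linear combination of indicators of measurable rectangles. The resulting function has degree less than $k$ and depends only on finite quantizations of the $X_j$ and $A_j$. Quantizing $X_j$ preserves $\epsilon$-DP, so this function is a canonical estimator.

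\section{Proofs of Lemmas \ref{lem:balance} and \ref{lem:color}}
\label{app:cover}

Let $p$ be a prime and $n\ge1$. Let $\mathcal{J}$ be the join of $n+1$ copies of $\mathbb{Z}_p$. A point of $\mathcal{J}$ consists of weights $u_0,\ldots,u_n\ge0$ that sum to $1$ and labels $c_0,\ldots,c_n\in\mathbb{Z}_p$, where a label of weight zero is ignored. The group $\mathbb{Z}_p$ acts by shifting all the labels. The space $\mathcal{J}$ is $(n-1)$-connected. We use the following case of Dold's theorem \cite{dold}, \cite[Ch.~6]{matousek}: \emph{there is no continuous equivariant map from $\mathcal{J}$ to the sphere $S^{n-1}$ equipped with a free orthogonal action of $\mathbb{Z}_p$.}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
If $t\ge N$, take all the sets to be $[N]$. So assume $t<N$. We first choose a prime $p$ and an integer $m\le p$ such that, with $n=(p-1)(D+1)$,
\begin{equation}
km\ge p\qquad\text{and}\qquad m(N+n)<p(t+1).
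\label{eq:pm}
\end{equation}
Under the first condition in \eqref{eq:condition}, take $p=k$ and $m=1$; then $N+n\le kt+k-1$. Under the second, let $y=\sqrt{N/(D+1)}$, which exceeds $3$ because $t<N$. By Bertrand's postulate there is a prime $p\in[y,2y]$. With $m=\lceil p/k\rceil$,
$$\frac{m(N+n)}p\le\frac Nk+\frac Np+p(D+1)\le\frac Nk+3\sqrt{N(D+1)}\le t .$$

A point $x\in\mathcal{J}$ cuts $[0,N]$ into consecutive intervals with lengths $Nu_0,\ldots,Nu_n$ and labels $c_0,\ldots,c_n$. For $i\in[N]$ and $c\in\mathbb{Z}_p$, let $\lambda_{i,c}(x)$ be the length of the part of $[i-1,i]$ whose label lies in the window $\{c,c+1,\ldots,c+m-1\}$. Let $\Omega_c(x)$ be the random set that contains each $i$ independently with probability $\min\{1,p\lambda_{i,c}(x)\}$. Let $\zeta_c(x)$ be the sum of the $N-t$ smallest of the numbers $\lambda_{1,c}(x),\ldots,\lambda_{N,c}(x)$. Then $\zeta_c(x)=0$ exactly when at most $t$ of these numbers are positive. The maps
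$$\psi_c(x)=\big(\E[\Phi(\Omega_c(x))],\ \zeta_c(x)\big)\in\mathbb{R}^{D+1}$$
are continuous, and shifting the labels permutes them cyclically.

Suppose that there is no point at which all the $\psi_c$ agree. Subtract their average and normalize. This gives an equivariant map from $\mathcal{J}$ to the unit sphere of the $n$-dimensional space $\{(v_c)\in(\mathbb{R}^{D+1})^p:\sum_cv_c=0\}$. Cyclic shifts act freely on this sphere because $p$ is prime, which contradicts Dold's theorem. So we may fix a point $x$ at which all the $\psi_c(x)$ are equal.

The $n$ cuts divide the $N$ unit intervals into at most $N+n$ pieces, and the label of each piece lies in $m$ windows. So at most $m(N+n)$ of the numbers $\lambda_{i,c}(x)$ are positive. By \eqref{eq:pm}, for some $c$ at most $t$ of them are positive, that is, $\zeta_c(x)=0$. Then $\zeta_c(x)=0$ for every $c$, and every $\Omega_c(x)$ has size at most $t$ with probability one.

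For $l\in[k]$, let
$$\Gamma_l=\Omega_{(l-1)m}(x),\qquad G_l=\{i:\lambda_{i,(l-1)m}(x)\ge1/p\}.$$
Then $G_l\subseteq\Gamma_l$, and the expectations $\E[\Phi(\Gamma_l)]$ agree. In each unit interval, some label occupies length at least $1/p$. Since $km\ge p$, that label lies in one of the $k$ chosen windows. Hence the $G_l$ cover $[N]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:color}]
Suppose first that $k$ is prime. Apply Lemma \ref{lem:balance} with $D=L-1$, letting $\Phi$ list the indicators of the first $L-1$ colors. The colors of $\Gamma_1,\ldots,\Gamma_k$ then have the same distribution. Choose a color of positive probability, and for each $l$ choose a set of that color in the support of $\Gamma_l$. These sets have size at most $t$ and cover $[N]$.

Now let $k=k_1k_2$ with $k_1,k_2\ge2$, and assume the lemma for $k_1$ and $k_2$. Put $t'=k_2t-(k_2-1)(L-1)$. Then
$$k_1t'-(k_1-1)(L-1)=kt-(k-1)(L-1)\ge N,$$
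and in particular $t'\ge0$. By the case $k_2$, every set of size at most $t'$ is a union of $k_2$ sets of one color, each of size at most $t$. Recolor the set with such a color, and recolor larger sets arbitrarily. By the case $k_1$, the set $[N]$ is covered by $k_1$ sets of size at most $t'$ that have the same new color. Replacing each of them by its $k_2$ parts gives the required cover.
\end{proof}

\end{document}
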